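# A nearly tight lower bound for Chvátal–Gomory-tier cuts: the price of keeping only the last cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we bound the cost of the recursion behind the Chvátal–Gomory (CG)-tier cuts of Glover and Sherali, in which each cut becomes the source row for the next. For every large $n$, we construct a source row in $n$ variables, with positive $O(n)$-bit coefficients, whose integer hull has a facet obtainable by $n-1$ ordinary CG cuts, each using at most three earlier cuts. If only the last cut is kept, this facet requires $2^{\Omega(n/(\log n\log\log n))}$ CG-tier cuts. The bound holds for all scaling and tier-level parameters, even if the source row is reused at every stage. Keeping $s$ cuts divides the exponent of the bound by $s$. Conversely, if multiples of the kept cut and of the variables may be added to each new cut, then any $L$ Gomory fractional cuts of polynomial precision can be simulated in $2^{O(L\log L)}$ stages with one kept cut. The proof combines graph pebbling with the M. Riesz projection theorem. It also improves the separation between tree-like and general cutting-plane proofs with unrestricted coefficients.

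## 1. Introduction

In this paper, we examine how far the *Chvátal–Gomory-tier cuts* of Glover and Sherali [11] can be improved without changing their basic design. Such a cut results from rounding a source row $p$ times, with scaling parameters $d,d-1,\dots,d-p+1$, where each rounding acts on the previous cut alone. A closed form makes the result available at once, even for exponentially large $p$. There are several natural ways to strengthen the scheme. One can choose the scaling parameters freely, apply the closed form repeatedly, mix the source row back in, or keep a few cuts instead of one. We show that, even after all of these improvements, the scheme can be almost exponentially slower than ordinary CG cuts with access to older cuts. Specifically, we construct rows in $n$ variables with a facet that takes $n-1$ ordinary cuts, while any derivation by $T$ CG-tier cuts that keeps $s$ cuts at a time satisfies

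$$s\log T=\Omega\!\left(\frac{n}{\log n\,\log\log n}\right).$$

For $s=1$ and cuts of polynomial precision, this gap is the largest possible up to logarithmic factors in the exponent, provided that multiples of the kept cut and of the variables may be added to a new cut.

Chvátal [6] showed that repeated rounding yields the integer hull of every rational polytope. Letchford and Lodi [18] strengthen a single rounding step, and Basu and Jiang [1] study the cuts implied over the integers by two valid inequalities. As we shall see, the latter class contains the CG-tier cuts. Exponential lower bounds such as that of Pudlák [20] concern problems that are hard for every CG derivation, so they do not measure the cost of discarding old cuts.

That cost has been studied in proof complexity, for 0–1 systems of clauses. Galesi et al. [10] show that a constant number of kept inequalities always suffices for a refutation. Bonet et al. [4] give systems with refutations of length $n$ whose tree-like cutting-plane refutations have length $2^{n^{\Omega(1)}}$. For systems with refutations of length $O(n)$, Huynh and Nordström [16] prove $s\log T\ge n^{1/4-o(1)}$. The method of Göös and Pitassi [13] raises this to $n^{1/2-o(1)}$, and gives the same exponent for tree-like proofs. To our knowledge, this is the largest gap previously known for unrestricted coefficients. Near-linear exponents were obtained for resolution by Ben-Sasson et al. [3], and for cutting planes with polynomially bounded coefficients by de Rezende et al. [8]. The restriction in [8] is essential there, because the same systems become easy with large coefficients. We obtain a near-linear exponent with no restriction on the coefficients, both for single rows and for clauses.

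Several ingredients are borrowed. Converting a derivation into a search procedure follows [2,16,17]. The hard graphs are those of Paul et al. [19]. Our sum over pebble configurations comes from Nullstellensatz lower bounds [5,8,9], and replacing each vertex by a block of variables is the lifting idea used in [8,13,16]. Multiplier norms have been used against protocols with equality tests [12,14]. The new step is to handle inequality tests through an $L^\rho$ norm, in which a test has a cost independent of its coefficients. We combine this with a pointwise estimate that permits blocks of constant size.

Section 2 defines the extended recursion and converts it into a search tree. Section 3 bounds the depth of such trees, constructs the source row, and states the converse, which is proved in the appendix. Section 4 gives two small examples, and Section 5 lists the remaining questions.

## 2. Derivation of threshold trees from CG-tier cuts

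Consider a source row

$$\sum_{i=1}^n a_ix_i=a_0 \tag{1}$$

in nonnegative integer variables, with integer data and $\gcd(a_1,\dots,a_n)=1$. Let $H$ be the set of its real solutions and $\Gamma$ the set of its integer solutions, both *without* sign restrictions. We regard variables and slacks as affine functions on $H$, and we identify a cut $z\ge0$ with its slack $z$. Logarithms are to base 2.

Let $t_1,t_2,\dots$ be the *current variables*, namely $x_1,\dots,x_n$ and the slacks of the cuts now kept. A *surrogate* is any equation

$$\sum_i b_it_i=b_0 \tag{2}$$

with real coefficients that holds throughout $H$. Given a real $d$ and an integer $p$ with $1\le p\le d$, define, for every index including $0$,

$$k_i=\lceil b_i/d\rceil-1,\qquad \gamma_i=b_i-dk_i\in(0,d],\qquad r_i=\lceil\gamma_i\rceil .$$

Subtracting (2) from the closed form in [11, Proposition 1] shows that the slack of the CG-tier cut is

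$$z^\circ=\sum_i\bigl(pk_i+\min\{p,r_i\}\bigr)t_i-\bigl(pk_0+\min\{p,r_0\}\bigr). \tag{3}$$

For $p=1$, this is the ordinary CG cut $\sum_i\lceil b_i/d\rceil t_i-\lceil b_0/d\rceil$, which we call a *level-one cut*.

A *tier sequence of length $T$ and memory $s$* starts with an empty set $\mathcal C_0$ of kept cuts. Stage $j=1,\dots,T$ does the following.

1. It chooses a surrogate in $x_1,\dots,x_n$ and the members of $\mathcal C_{j-1}$, chooses $d$ and $p$, and forms (3).
2. It adds a nonnegative integer combination of the current variables, possibly zero, to obtain the new cut $z_j$.
3. It chooses $\mathcal C_j\subseteq\mathcal C_{j-1}\cup\{z_j\}$ with $z_j\in\mathcal C_j$ and $|\mathcal C_j|\le s$.

Every $z_j$ is integer-valued on $\Gamma$. The entire recursion of [11] counts as one stage. The same recursion with an arbitrary schedule of scaling parameters is a tier sequence of memory one.

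**Lemma 1.** *For every stage $j$, there are three nonnegative combinations $A_1,A_2,A_3$ of the current variables such that $z_j\ge0$ at every point of $\Gamma$ where $A_1,A_2,A_3\ge0$.*

**Proof.** Let $A_3$ be the combination added in step 2, and let $J=\{i\ge1:r_i<p\}$. Put

$$A_1=\sum_{i\in J}r_it_i,\qquad A_2=\sum_{i\in J}(r_i-\gamma_i)t_i+\sum_{i\notin J}(d-\gamma_i)t_i,\qquad Y=\sum_ik_it_i+\sum_{i\notin J}t_i-k_0 .$$

By (2) and (3),

$$dY+A_1=\gamma_0+A_2,\qquad z^\circ=pY+A_1-\min\{p,r_0\}.$$

Consider a point of $\Gamma$ with $A_1,A_2,A_3\ge0$. There $Y$ and $A_1$ are integers. If $Y\ge1$, then $pY+A_1\ge p$. If $Y\le0$, then $pY+A_1\ge dY+A_1\ge\gamma_0$, and hence $pY+A_1\ge r_0$. In both cases $z^\circ\ge0$, so $z_j=z^\circ+A_3\ge0$. □

In particular, every cut in a tier sequence is valid for the nonnegative integer solutions of (1). The next lemma confirms that the usual form of a CG step is covered.

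**Lemma 2.** *Suppose that $z=\sum_i\lambda_it_i-f$ is integer-valued on $\Gamma$, where $\lambda_i\ge0$ and $0\le f<1$. Then $z$ can be generated in one stage. If all $\lambda_i<1$, then $z$ is itself a level-one cut, from a surrogate involving only those slacks for which $\lambda_i>0$.*

**Proof.** Step 2 can supply $\sum_i\lfloor\lambda_i\rfloor t_i$, so assume that all $\lambda_i<1$. A unimodular change of coordinates makes the left-hand side of (1) the first coordinate. On $H$, the function $z$ is then an integer affine function of the other coordinates. Hence $z=\sum_{i=1}^n\pi_ix_i-\pi_0$ on $H$ for some integers $\pi_i$. Put $\pi_i=0$ for the slacks. Then $\sum_i(\pi_i-\lambda_i)t_i=\pi_0-f$ is a surrogate, and its cut for $d=p=1$ is $z$. □

Let $Q(s,T)$ be the set of nonnegative points of $H$ that satisfy every cut of *every* tier sequence of memory $s$ and length at most $T$.

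A *threshold tree* is a binary decision tree in which each internal node tests whether an affine function of the input is negative. If a sum of $k$ affine functions is known to be negative, then $\lceil\log k\rceil$ tests find a negative term: test the sum of one half, and continue with a half whose sum is negative. We call this *bisection*.

**Lemma 3.** *Suppose that $a_0,\dots,a_n>0$, and that an affine function $y$ satisfies $y>-1$ throughout $Q(s,T)$. Then there is a threshold tree of depth at most*

$$s\lceil\log T\rceil+2\lceil\log n\rceil+2$$

*that finds a negative coordinate of every $x\in\Gamma$ with $y(x)\le-1$.*

**Proof.** The nonnegative part of $H$ is compact. Hence finitely many of the cuts defining $Q(s,T)$, together with $x\ge0$ and $y\le-1$, are inconsistent on $H$. By Helly's theorem, at most $n$ of these inequalities are already inconsistent. By Farkas' lemma, some nonnegative combination of at most $n$ variables and cuts is negative wherever $y\le-1$. Bisection finds a negative term. If this is a variable $x_i$, we are done.

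Otherwise, we have a violated cut $z_l$, $l\le T$, of some tier sequence. Thus $x$ satisfies all of $\mathcal C_0$ but not all of $\mathcal C_l$. Any one set $\mathcal C_j$ can be checked with $s$ tests. Binary search, using at most $s\lceil\log T\rceil$ tests, therefore finds $j$ such that $x$ satisfies $\mathcal C_{j-1}$ but not $\mathcal C_j$. It follows that $z_j(x)<0$.

By Lemma 1, one of $A_1,A_2,A_3$ is negative at $x$. The slacks in $\mathcal C_{j-1}$ are nonnegative at $x$, so this remains true after deleting their terms. Two tests identify a negative one among the three remaining sums, and bisection finds a negative $x_i$. □

This proof uses only the conclusion of Lemma 1. That conclusion also holds for a Gomory mixed-integer cut, which has the form $A_1/f+A_2/(1-f)\ge1$ for nonnegative combinations with $A_1-A_2\equiv f \pmod 1$ on $\Gamma$. The lower bound below therefore also holds for a recursion of such cuts.

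## 3. The construction of a hard source row

We first construct a search problem that is hard for threshold trees, and then encode it in a single row.

In the pebble game on a directed acyclic graph, one starts with no pebbles. A pebble may be placed on a vertex whose immediate predecessors all carry pebbles, and may be removed at any time. Paul et al. [19] construct, for every large $i$, a graph of indegree at most two with $O(i2^i)$ vertices in which some vertex requires $\Omega(2^i)$ pebbles. Adding isolated vertices gives, for every large $\nu$, such a graph with $\nu$ vertices and a vertex $v^*$ that cannot be pebbled with $h$ pebbles, where

$$h=\Omega(\nu/\log\nu). \tag{4}$$

Assign to each vertex a block of ten binary variables, giving $m=10\nu$ variables in all. Call a block $(w_1,\dots,w_{10})$, and its vertex, *good* if

$$w_1+w_2+w_3w_4+w_5w_6+w_7w_8+w_9w_{10}$$

is even, and *bad* otherwise. There are $2^9$ blocks of each kind. Define the *fault sets* in $\{0,1\}^m$ by

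$$E_v=\{w: v\text{ is bad and all its immediate predecessors are good}\},\qquad E_*=\{w:v^*\text{ is good}\}.$$

Every $w$ lies in a fault set, since either $v^*$ is good or there is a first bad vertex in a topological order. The search problem is to name a fault set containing $w$.

We use polynomials in complex variables of modulus one, and write $\zeta^w=\prod_i\zeta_i^{w_i}$. For one block, let

$$\Phi_0(\zeta)=2^{-9}\sum_{w\text{ bad}}\zeta^w,\qquad \Phi_1(\zeta)=2^{-9}\sum_{w\text{ good}}\zeta^w,\qquad \Delta=\Phi_1-\Phi_0 .$$

**Lemma 4.** *If $|\zeta_1|=\dots=|\zeta_{10}|=1$, then $|\Phi_0(\zeta)|+\frac32|\Delta(\zeta)|\le1$.*

**Proof.** Put $\Psi=(\Phi_0+\Phi_1)/2$. Then

$$\Psi=\prod_{i=1}^{10}\frac{1+\zeta_i}2,\qquad \frac\Delta2=\frac{1-\zeta_1}2\cdot\frac{1-\zeta_2}2\prod_{i=3,5,7,9}\frac{(1+\zeta_{i+1})+\zeta_i(1-\zeta_{i+1})}4 .$$

Since $|1+\zeta_i|^2+|1-\zeta_i|^2=4$, each of the last four factors has modulus at most $1/\sqrt2$. By the Cauchy–Schwarz inequality,

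$$|\Psi|+2|\Delta|\le\tfrac14\bigl(|1+\zeta_1||1+\zeta_2|+|1-\zeta_1||1-\zeta_2|\bigr)\le1 .$$

The assertion follows from $\Phi_0=\Psi-\Delta/2$. □

For a multilinear polynomial $F=\sum_{w\in\{0,1\}^m}c_w\zeta^w$ and a set $S\subseteq\{0,1\}^m$, let $P_SF=\sum_{w\in S}c_w\zeta^w$. Let $\|F\|_\rho$ be the $L^\rho$ norm for independent uniform $\zeta_i$ on the unit circle.

We need the M. Riesz theorem, with the constant of Hollenbeck and Verbitsky [15]. It states that, for $1<\rho<\infty$, deleting the negative powers from a Laurent polynomial in one variable multiplies its $L^\rho$ norm on the unit circle by at most $1/\sin(\pi/\rho)$. For $\rho\ge2$, this factor is at most $\rho/2$. The following two estimates are standard, and we include their proofs.

**Lemma 5.** *Let $F$ be multilinear in $m$ variables, and let $\rho\ge2$ be an even integer.*

(i) *If $S$ is the set of points of $\{0,1\}^m$ giving a specified answer to a threshold test, then $\|P_SF\|_\rho\le(\rho/2)\|F\|_\rho$.*

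(ii) *If $F(1,\dots,1)=1$, then $\|F\|_\rho\ge\rho^{-m/\rho}$.*

**Proof.** Since the cube is finite, $S=\{w:\sum_ig_iw_i\ge g_0\}$ for some integers $g_i$. For fixed $\zeta$, consider the Laurent polynomial

$$\omega\mapsto\omega^{-g_0}F(\zeta_1\omega^{g_1},\dots,\zeta_m\omega^{g_m}).$$

Deleting its negative powers replaces $F$ by $P_SF$. Apply the Riesz theorem, raise to the power $\rho$, and average over $\zeta$. The distribution of $\zeta$ is invariant under rotation of its coordinates, so (i) follows.

The polynomial $F^{\rho/2}$ has at most $(\rho/2+1)^m\le\rho^m$ coefficients. In case (ii) they sum to one, so the sum of their squared moduli is at least $\rho^{-m}$. By Parseval's identity, that sum is $\|F\|_\rho^\rho$. □

**Lemma 6.** *There is a multilinear polynomial $F$ with $F(1,\dots,1)=1$ that has the following property. For every fault set $E$, there is a multilinear polynomial $R_E$ such that $P_EF=P_ER_E$, and such that $|R_E(\zeta)|\le(2/3)^h$ whenever all $|\zeta_i|=1$.*

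**Proof.** A *toggle* adds a vertex $v$ to a set $U$, or removes it, provided that $U$ contains all immediate predecessors of $v$. Let $\mathcal R$ be the family of sets reachable from $\emptyset$ by toggles through sets of size at most $h$. Toggles are legal pebble moves, so no member of $\mathcal R$ contains $v^*$. Writing $\zeta_{(v)}$ for the ten variables belonging to $v$, define

$$F_U=\prod_{v\in U}\Delta(\zeta_{(v)})\prod_{v\notin U}\Phi_0(\zeta_{(v)}),\qquad F=\sum_{U\in\mathcal R}F_U .$$

At $(1,\dots,1)$ we have $\Phi_0=1$ and $\Delta=0$. Only $U=\emptyset$ contributes there, and $F=1$.

Every term of $F$ has the factor $\Phi_0$ at $v^*$. Hence $P_{E_*}F=0$, and we take $R_{E_*}=0$.

For $E=E_v$, let $R_E$ be the sum of the $F_U$ with $U\in\mathcal R$, $|U|=h$ and $v\notin U$. Consider the other members $U$ of $\mathcal R$. If $U$ omits an immediate predecessor of $v$, then $F_U$ has the factor $\Phi_0$ there, so $P_EF_U=0$. The remaining sets form pairs $U$, $U\cup\{v\}$ with $v\notin U$ and $|U|<h$, because toggling $v$ is permitted in both directions. The two terms of a pair differ only at $v$, where their factors are $\Phi_0$ and $\Delta$. Restricted to bad blocks, these become $\Phi_0$ and $-\Phi_0$, so the pair cancels under $P_E$. Thus $P_EF=P_ER_E$.

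Finally, summing over all sets $U$ of vertices and using Lemma 4,

$$(3/2)^h|R_E|\le\sum_U(3/2)^{|U|}|F_U|=\prod_v\Bigl(|\Phi_0(\zeta_{(v)})|+\tfrac32|\Delta(\zeta_{(v)})|\Bigr)\le1 .\qquad\square$$

**Proposition 1.** *A threshold tree that names a fault set containing $w$, for every $w\in\{0,1\}^m$, has depth $D=\Omega(\nu/(\log\nu\log\log\nu))$.*

**Proof.** Let $\rho\ge2$ be even, and take $F$ from Lemma 6. Let $S$ be the set of inputs reaching a given leaf, and let $E$ be the fault set named there. Since $S\subseteq E$, we have $P_SF=P_SR_E$. The operator $P_S$ is a product of at most $D$ operators of the kind in Lemma 5(i). Hence

$$\|P_SF\|_\rho\le(\rho/2)^D(2/3)^h .$$

There are at most $2^D$ leaves, and their sets partition the cube. Summing over the leaves and using Lemma 5(ii) gives

$$\rho^{-m/\rho}\le\|F\|_\rho\le\rho^D(2/3)^h,\qquad\text{so}\qquad D\ge\frac{h\log(3/2)}{\log\rho}-\frac{10\nu}\rho .$$

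Now take $\rho=2\lceil\log^2\nu\rceil$ and use (4). □

We next record a short proof that the fault sets cover the cube. It is a resolution proof, which we shall translate into rounding steps in the manner of Cook et al. [7]. A *pattern* is an assignment of values to some of the coordinates of $w$.

**Lemma 7.** *For every $N\ge2^{31}\nu$, there are patterns $\sigma_1,\dots,\sigma_N$, each fixing at most 30 coordinates, such that $\sigma_N$ is empty and each $\sigma_i$ is of one of the following types:*

(a) *all points agreeing with $\sigma_i$ lie in one and the same fault set;*

(b) *$\sigma_i$ extends or equals an earlier pattern $\sigma_{i'}$;*

(c) *two earlier patterns $\sigma_{i'}$ and $\sigma_{i''}$ extend $\sigma_i$ by the two values of one further coordinate.*

**Proof.** Process the vertices in topological order, so as to list every bad assignment of each block. Given a bad assignment of the block of $v$, first list all its extensions to the blocks of the immediate predecessors of $v$. An extension is of type (a) if all these predecessors are good, and of type (b) otherwise. Then release the at most 20 added coordinates one at a time, using type (c). This takes fewer than $2^9\cdot2^{21}$ patterns per vertex.

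Finally, list the good assignments of the block of $v^*$, which are of type (a), and release its ten coordinates. This reaches the empty pattern with fewer than $2^{11}$ further patterns. Repeat the empty pattern until the list has length $N$. □

Set $i'=i''=0$ for type (a), and $i''=0$ for type (b). With $y_0=0$, define a map from $(y_1,\dots,y_N)$ to $(x_1,\dots,x_N)$ by

$$x_i=64y_i-32y_{i'}-32y_{i''}-y_{i-1}+63,\qquad i=1,\dots,N. \tag{5}$$

The term $y_{i-1}$ is included so that the image of $\mathbb Z^N$ is described by a single congruence.

**Lemma 8.** *Let $n=N+1$ and $q=64^N$. There is a source row (1), with $1\le a_1,\dots,a_n\le q$ and $0<a_0\le2^{12}Nq$, such that (5) extends to an affine bijection from $\mathbb R^N$ to $H$ that maps $\mathbb Z^N$ onto $\Gamma$. Moreover, $x_n\ge0$ at every point of $H$ where $x_1,\dots,x_N\le2^{11}$.*

**Proof.** Write (5) as $x=My+63\cdot\mathbf 1$. The matrix $M$ is lower triangular with determinant $q$. Choose $a_1,\dots,a_N\in\{1,\dots,q\}$ congruent modulo $q$ to the last row of the adjugate of $M$.

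The only odd entries of $M$ are those in positions $(i,i-1)$. Deleting the first row and last column therefore leaves the identity matrix modulo 2, and so $a_1$ is odd. Hence the lattice

$$\Bigl\{x\in\mathbb Z^N:\sum_{i\le N}a_ix_i\equiv0\pmod q\Bigr\}$$

has index $q$. It contains $M\mathbb Z^N$, which also has index $q$, so the two lattices coincide. All the assertions follow on setting

$$a_n=q,\qquad a_0=63\sum_{i\le N}a_i+2^{11}Nq,$$

and solving (1) for $x_n$. Note that $\gcd(a_1,a_n)=1$. □

We can now prove the main result.

**Proposition 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, there are a source row (1), with $1\le a_i\le2^{7n}$ for $i=0,\dots,n$, and an affine function $y$ such that:*

(i) *$y\ge0$ is the last of $n-1$ level-one cuts, each derived from a surrogate of the source row and at most three earlier cuts;*

(ii) *$y\ge0$ defines a facet of the convex hull of the nonnegative integer solutions of (1);*

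(iii) *$Q(s,T)$ contains a point with $y\le-1$ whenever $s\ge1$, $T\ge2$ and*

$$s\log T\le\frac{c\,n}{\log n\,\log\log n}.$$

**Proof.** Take $N=n-1$ and $\nu=\lfloor N/2^{31}\rfloor$, and use the row of Lemma 8. By that lemma, $y_1,\dots,y_N$ are affine functions on $H$ that are integer-valued on $\Gamma$. Let $y=y_N$. From (5),

$$y_i=\tfrac1{64}\bigl(x_i+32y_{i'}+32y_{i''}+y_{i-1}\bigr)-\tfrac{63}{64}. \tag{6}$$

Since $i'\ne i''$ unless both are zero, each multiplier of a variable or an earlier cut in (6) is at most $33/64$. Lemma 2 gives (i), and in particular $y\ge0$ is valid.

If $(y_1,\dots,y_N)$ is zero or a unit vector, then $30\le x_i\le127$ for $i\le N$, and hence $x_n\ge0$. These are $N+1$ affinely independent feasible points, of which exactly $N$ satisfy $y=0$. This proves (ii).

For (iii), associate with each $w\in\{0,1\}^m$ the point $x(w)\in\Gamma$ defined by

$$y_i=(\text{number of coordinates fixed by }\sigma_i\text{ at which }w\text{ differs from }\sigma_i)-1 .$$

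The map $w\mapsto x(w)$ is affine. At $x(w)$ we have $-1\le y_i\le29$ for all $i$, and $y_N=-1$. By (5), $x_i\le1984$ for $i\le N$, so $x_n\ge0$.

For $i\le N$, write (5) as

$$x_i=32(2y_i-y_{i'}-y_{i''}+1)+(31-y_{i-1}).$$

The second term is positive. The first is zero for type (c). It is nonnegative for type (b), since then $y_i\ge y_{i'}$ and $y_i\ge-1$. It is nonnegative for type (a) unless $y_i=-1$. Thus $x_i(w)<0$ implies that $\sigma_i$ is of type (a) and that $w$ agrees with it. The index $i$ then determines a fault set containing $w$.

Suppose that $y>-1$ throughout $Q(s,T)$. Run the tree of Lemma 3 on $x(w)$. Its tests are threshold tests on $w$, and its output names a fault set containing $w$. Proposition 1 gives

$$s\lceil\log T\rceil+2\lceil\log n\rceil+2=\Omega\!\left(\frac n{\log n\log\log n}\right).$$

This contradicts the hypothesis of (iii) when $c$ is small and $n$ is large. □

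Part (iii) says more than that the facet is missing from the generated cuts. A single point violating it survives all short tier sequences simultaneously, so generating many such sequences side by side does not help. The same lemmas give the separation for clauses announced in Section 1.

**Corollary 1.** *For every large $\nu$, there is an unsatisfiable set of $O(\nu)$ clauses, each with at most 30 literals, that has a resolution refutation of length $O(\nu)$, while every tree-like cutting-plane refutation has length $2^{\Omega(\nu/(\log\nu\log\log\nu))}$, regardless of its coefficients.*

**Proof.** Take $N=2^{31}\nu$ in Lemma 7, and take the clauses that forbid the patterns of type (a). Types (b) and (c) are weakening and resolution steps, which gives the short refutation. A tree-like cutting-plane refutation of length $T$ yields a threshold tree of depth $O(\log T)$ that finds a violated clause at every 0–1 point [2,17]. Proposition 1 applies to this tree. □

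We close this section by showing that the gap in Proposition 2 cannot be much larger. Let $z_1,\dots,z_L$ be level-one cuts for any row (1), each derived with all earlier cuts available. Subtracting the scaled surrogate puts each cut in Gomory's fractional form

$$z_i=\sum_{j<i}\lambda_{ij}z_j+X_i-f_i,\qquad 0\le\lambda_{ij}<1,\quad 0\le f_i<1, \tag{7}$$

where $X_i$ is a nonnegative combination of $x_1,\dots,x_n$.

**Proposition 3.** *Let $\beta\ge0$ be an integer such that $f_i\le1-2^{-\beta}$ for all $i$ in (7). Then $z_L$ is generated by a tier sequence of memory one and length at most $(L+\beta+1)^{L-1}$. If all $\lambda_{ij}$ are multiples of $2^{-\ell}$, for an integer $\ell\ge1$, then length $(\ell+1)^{L-1}$ suffices.*

The proof, which uses the additions allowed in step 2, is given in the appendix. When $\beta$ is polynomial in $L$, the first bound is $2^{O(L\log L)}$. For the cuts (6) we may take $\ell=6$. The least length of a tier sequence of memory one that generates the facet of Proposition 2 therefore lies between $2^{cn/(\log n\log\log n)}$ and $7^n$.

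## 4. Numerical examples

We first illustrate Lemma 1 on the row of Ben-Israel and Charnes treated in [11],

$$3x_1+7x_2+x_3=26 .$$

For $p=2$ and $d=3.5$, we obtain $J=\{3\}$ and

$$Y=x_1+2x_2-7,\qquad A_1=x_3,\qquad A_2=x_1/2 .$$

The cut is $z^\circ=2Y+A_1-2=10-x_1-3x_2$, the facet found in [11]. Every integer solution of the row that violates it has $x_3<0$ or $x_1<0$. However large $p$ is, two such sums account for every violation. This is why a high tier level does not help against Lemma 3.

To illustrate the construction of the row, replace (5) by the smaller recursion

$$x_i=2y_i-y_{i-1}-y_{i-2}+1,\qquad i=1,\dots,4,\qquad y_0=y_{-1}=0 .$$

The determinant is 16 and the last row of the adjugate is $(5,6,4,8)$. A suitable source row is

$$5x_1+6x_2+4x_3+8x_4+16x_5=39 .$$

Keeping two cuts, we derive $y_1,\dots,y_4\ge0$ in four stages. These cuts read

$$x_1\ge1,\qquad x_1+2x_2\ge3,\qquad 3x_1+2x_2+4x_3\ge9,\qquad 5x_1+6x_2+4x_3+8x_4\ge23 .$$

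The last is the facet $x_5\le1$, whereas rounding the linear programming bound $x_5\le39/16$ gives only $x_5\le2$.

Keeping one cut, the method of Proposition 3 produces the sequence

$$y_1,\quad 3y_1,\quad y_1+y_2,\quad y_3,\quad 2y_3+y_1,\quad y_3+y_2,\quad y_4 .$$

For example, the sixth stage is $y_3+y_2=\frac12(2y_3+y_1)+\frac12x_2-\frac12$. The discarded cut $y_2$ is thus derived again while $y_3$ is carried along. We do not claim that this small sequence is shortest. Proposition 2 shows that, for suitable rows, no choice of surrogates and parameters avoids the nearly exponential growth that such repetition causes.

## 5. Summary and conclusions

We have shown that the main limitation of the CG-tier recursion survives any change in its parameters. When only the last cut is kept, a facet reachable by $n-1$ ordinary CG cuts can require $2^{\Omega(n/(\log n\log\log n))}$ applications of the closed form. On the same rows, a derivation of polynomial length must keep $\Omega(n/(\log^2n\log\log n))$ cuts at once. For memory one and polynomial precision, Proposition 3 shows that the gap is optimal in our model up to logarithmic factors in the exponent.

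The constants in the construction are large, and we draw no conclusion about rows of practical size. The exact exponent also remains open. The factor $\log n$ comes from pebbling, and the factor $\log\log n$ from the growth of the Riesz constant. We do not know whether either can be removed. It would also be useful to know whether two kept cuts can be exponentially more efficient than one, as the second example suggests. Lemma 3 cannot decide this, because its bound changes only by a constant factor between these two cases.

## Appendix

**Proof of Proposition 3.** Suppose first that we have representations (7) in which all $\lambda_{ij}$ are multiples of $2^{-\ell}$. Say that we *hold* a function $u$ if it is zero or a positive integer multiple of the kept cut. Initially we hold $0$, and whenever we hold $u$, we also hold $2u$.

We claim that, holding $u$, we can generate $u+z_i$ in at most $T_i=(\ell+1)^{i-1}$ stages with memory one. Assume this for all smaller indices. Go through the $\ell$ binary places, starting with the most significant. At each place, double the function held. Then use the induction hypothesis to add, one at a time, every $z_j$ for which $\lambda_{ij}$ has the digit 1 in that place. At the end we hold

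$$u'=2^\ell\Bigl(u+\sum_{j<i}\lambda_{ij}z_j\Bigr).$$

The function $u+z_i=2^{-\ell}u'+X_i-f_i$ is integer-valued on $\Gamma$, so Lemma 2 generates it in one more stage. The total number of stages is at most

$$1+\ell\sum_{j<i}T_j=(\ell+1)^{i-1}.$$

This proves the claim, including the case $i=1$. Taking $u=0$ and $i=L$ gives the second assertion.

For the first assertion, repeated substitution in (7) gives $z_j=\bar X_j-c_j$, where $\bar X_j$ is a nonnegative combination of $x_1,\dots,x_n$ and $0\le c_j\le1+\sum_{k<j}c_k$. Hence $c_j\le2^{j-1}$.

Put $\ell=L+\beta$, and round each $\lambda_{ij}$ down to a multiple $\lambda'_{ij}$ of $2^{-\ell}$. Then

$$z_i=\sum_{j<i}\lambda'_{ij}z_j+X_i'-f_i',$$

where $X'_i=X_i+\sum_{j<i}(\lambda_{ij}-\lambda'_{ij})\bar X_j$ is a nonnegative combination of $x_1,\dots,x_n$, and

$$0\le f'_i=f_i+\sum_{j<i}(\lambda_{ij}-\lambda'_{ij})c_j<1-2^{-\beta}+2^{-\ell}2^L=1 .$$

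The case already proved now gives length at most $(L+\beta+1)^{L-1}$. □

## References

[1] A. Basu, H. Jiang, Two-halfspace closure, arXiv:2006.11587.

[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere, Stabbing planes, in: Proc. ITCS, 2018; arXiv:1710.03219.

[3] E. Ben-Sasson, R. Impagliazzo, A. Wigderson, Near optimal separation of tree-like and general resolution, Combinatorica 24 (2004) 585–603.

[4] M.L. Bonet, J.L. Esteban, N. Galesi, J. Johannsen, On the relative complexity of resolution refinements and cutting planes proof systems, SIAM J. Comput. 30 (2000) 1462–1484.

[5] J. Buresh-Oppenheim, M. Clegg, R. Impagliazzo, T. Pitassi, Homogenization and the polynomial calculus, Comput. Complexity 11 (2002) 91–108.

[6] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[7] W. Cook, C.R. Coullard, Gy. Turán, On the complexity of cutting-plane proofs, Discrete Appl. Math. 18 (1987) 25–38.

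[8] S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals, Lifting with simple gadgets and applications to circuit and proof complexity, in: Proc. FOCS, 2020; arXiv:2001.02144.

[9] S.F. de Rezende, O. Meir, J. Nordström, R. Robere, Nullstellensatz size-degree trade-offs from reversible pebbling, Comput. Complexity 30 (2021).

[10] N. Galesi, P. Pudlák, N. Thapen, The space complexity of cutting planes refutations, in: Proc. CCC, 2015.

[11] F. Glover, H.D. Sherali, Chvátal–Gomory-tier cuts for general integer programs, Discrete Optim. 2 (2005) 51–69.

[12] M. Göös, N. Harms, A. Riazanov, Equality is far weaker than constant-cost communication, arXiv:2507.11162.

[13] M. Göös, T. Pitassi, Communication lower bounds via critical block sensitivity, SIAM J. Comput. 47 (2018) 1778–1806.

[14] L. Hambardzumyan, H. Hatami, P. Hatami, Dimension-free bounds and structural results in communication complexity, Israel J. Math. 253 (2023).

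[15] B. Hollenbeck, I.E. Verbitsky, Best constants for the Riesz projection, J. Funct. Anal. 175 (2000) 370–392.

[16] T. Huynh, J. Nordström, On the virtue of succinct proofs: amplifying communication complexity hardness to time-space trade-offs in proof complexity, in: Proc. STOC, 2012.

[17] R. Impagliazzo, T. Pitassi, A. Urquhart, Upper and lower bounds for tree-like cutting planes proofs, in: Proc. LICS, 1994.

[18] A.N. Letchford, A. Lodi, Strengthening Chvátal–Gomory cuts and Gomory fractional cuts, Oper. Res. Lett. 30 (2002) 74–82.

[19] W.J. Paul, R.E. Tarjan, J.R. Celoni, Space bounds for a game on graphs, Math. Systems Theory 10 (1977) 239–251.

[20] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symbolic Logic 62 (1997) 981–998.
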